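# Maximum-Entropy Graph Models Need Not Be Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum-entropy model of a large graph with finitely many prescribed homomorphism densities. Radin, Ren and Sadun conjectured that this model is a stochastic block model. The known exceptions have extremal densities, on the boundary of the feasible region. We disprove the conjecture in the interior. We construct one finite family of connected patterns such that *every* graphon is an induced subgraphon of the unique entropy maximizer at some interior point. Block models satisfying the same constraints exist. However, when the maximizer is not a block model, they all lose a fixed amount of entropy, regardless of their number of blocks.

## 1 Introduction

### 1.1 Background

A standard way to learn a generative model is to measure some features of the data and choose the distribution of largest entropy that reproduces them. For networks, the usual features are densities of small patterns. This principle underlies exponential random graph models (Chatterjee & Diaconis, 2013) and the relational marginal formulation of Markov logic (Kuželka et al., 2018).

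A large dense graph is described by a *graphon*, a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. Its homomorphism densities and its entropy are

$$t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx,\qquad S(W)=\iint h(W(x,y))\,dx\,dy,$$

where $F$ is a simple graph and $h$ is the binary entropy in bits. For a finite family $\mathcal F$, let $t(\mathcal F,W)$ be the vector of densities. The set $R(\mathcal F)$ of all such vectors is the *feasible region*.

**Problem 1 (Maximum-Entropy Problem).** Given $\mathcal F$ and $\tau\in R(\mathcal F)$, find the graphons that attain
$$s(\tau)=\max\{S(W):t(\mathcal F,W)=\tau\}.$$

The maximum exists, and a unique maximizer describes almost all large graphs with densities close to $\tau$ (Chatterjee & Varadhan, 2011; Radin & Sadun, 2013).

Although Problem 1 is infinite-dimensional, Radin, Ren and Sadun (2014) found numerically that its solutions are block models. They conjectured that this holds in general, a property also called *multipodality*. It would reduce maximum-entropy modeling to fitting finitely many parameters.

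The conjecture concerns non-extremal constraints, because extremal constraints can force a complicated graphon whatever its entropy. Radin (2018, Section 6) lists the following as a basic open problem.

**Question 2.** Can an entropy maximizer fail to be a block model when $\tau$ lies in the interior of $R(\mathcal F)$?

### 1.2 Incomparable Patterns as Constraints

The difficulty is that the usual way to force structure is to make an inequality between densities tight. This puts $\tau$ on the boundary.

We use an inequality that holds for graphons of high entropy but fails for others. Our patterns are dense, and none has a homomorphism to another. Among all graphons, their densities can then be varied independently, so $\tau$ is interior. Among graphons close to the constant $1/2$, the same densities leave no freedom.

Our contributions are the following.

- **The answer to Question 2 is yes.** For one fixed family of connected patterns, every graphon appears inside a unique interior maximizer (Theorem 12 and Corollary 13).
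- **The optimal entropy is discontinuous** at these interior points (Theorem 12).
- **Block models can be suboptimal by a constant.** For every $q$, there is an open set of constraints on which $q$-block models lose an amount of entropy independent of $q$ (Corollary 14).

Our counterexamples are phase transition points. We do not claim that they form a set of positive measure.

### 1.3 Related Works

#### 1.3.1 Entropy Maximizers

Kenyon et al. (2017) proved multipodality for edge and star constraints. For edges and triangles, it has been proved in several regions (Neeman et al., 2024; Radin & Sadun, 2024). Eldan & Gross (2018) showed that exponential random graphs are approximate mixtures of block models.

The closest work is by Alvarado, Ramon and Wang (2026). They state multipodality in the non-extremal regime, for analytically independent constraints and *almost all* feasible values. Our densities satisfy no analytic relation, since their feasible region has an interior. Thus "almost all" cannot be improved to "all interior".

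#### 1.3.2 Finitely Forcible Graphons

A graphon determined by finitely many densities need not be a block model (Diaconis et al., 2008; Lovász & Szegedy, 2011). Cooper, Král' and Martins (2018) showed that it can contain any graphon. These constructions use tight inequalities and give boundary points. We move them into the interior.

We also use three standard devices: incomparable graphs of large girth and chromatic number (Hell & Nešetřil, 2004), recognizing parts of a graphon by their degrees (Glebov et al., 2019), and signed double covers (Seidel, 1976).

## 2 Graphons near the Uniform Model

This section constructs the family $\mathcal F$. The main result says that certain interior values of its densities determine all small densities, among graphons close to $1/2$.

### 2.1 Definition

We write $v(F)$ and $e(F)$ for the numbers of vertices and edges, and $F\to G$ if there is a homomorphism from $F$ to $G$. For a rooted graph $A$, let $t_x(A,W)$ be its density with the root fixed at $x$. The *degree* of $x$ is $d_W(x)=\int W(x,y)\,dy$.

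Two graphons are *equivalent* if all their densities agree, and uniqueness always means uniqueness up to equivalence. A *$q$-block model* is a graphon that is almost everywhere constant on each $\Omega_i\times\Omega_j$, for some partition of $\Omega$ into at most $q$ sets. Equivalence preserves entropy and the property of being a block model (Lovász, 2012, Chapter 13).

A graphon $W^*$ is *$\rho$-admissible* if $\|W^*-\frac12\|_1\le\rho$ and $\Omega$ splits into sets $M,P$ of positive measure such that:

1. the degree is within $\rho$ of $1/2$ on $M$, and within $\rho$ of $1/4$ on $P$;
2. for every rooted graph $A$, the function $x\mapsto\int W^*(x,y)\,t_y(A,W^*)\,dy$ is constant on $M$ and constant on $P$.

### 2.2 Incomparable Patterns

A family of graphs is an *antichain* if no member has a homomorphism to another.

**Lemma 3.** Let $F_1,\dots,F_m$ be an antichain of connected graphs, each with an edge, and let $v_j=v(F_j)$. Every point of $\prod_j[0,(mv_j)^{-v_j}]$ is the density vector of a block model.

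*Proof.* For each $j$ and each vertex of $F_j$, take a block of mass $1/(mv_j)$. Give value $\theta_j\in[0,1]$ to the pairs of blocks that form edges of $F_j$, and value $0$ to all remaining pairs. Call this graphon $W_\theta$. The connected graph $F_j$ can map only into its own copy, so
$$t(F_j,W_\theta)=\theta_j^{e(F_j)}\hom(F_j,F_j)\,(mv_j)^{-v_j}.$$
The parameters $\theta_j$ can be chosen independently. ∎

Fix an integer $L\ge2$. List all connected graphs with at most $L$ vertices as $H_i$, $i\in\mathbb Z_n$, repeating some if needed so that $n\ge200$. Root them arbitrarily.

By Erdős (1959), there are graphs $G_1,\dots,G_n$ with strictly increasing chromatic numbers, all at least $3$, such that the girth of each exceeds the order of every earlier one. They form an antichain. Indeed, the chromatic number excludes a map to an earlier graph, and the image in a later graph would be a forest.

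Let $N>L$ be an integer to be chosen below. Let $A_i$ be the *join* of $G_i$ and $K_N$, that is, their disjoint union with all edges between them added. Root $A_i$ arbitrarily.

The graphs $A_i$ also form an antichain. To see this, suppose that the join of $X$ and one apex maps to the join of $X'$ and one apex. Then $X$ maps into the neighborhood of some vertex $u$. If $u$ is the apex, this neighborhood is $X'$. Otherwise, replacing the apex by $u$ maps the neighborhood into $X'$. In both cases $X\to X'$. Applying this $N$ times shows that $A_i\to A_j$ implies $G_i\to G_j$.

### 2.3 Patterns as Monomials

Given a graphon $W$, assign to each vertex $x$ the feature vector $z(x)\in\mathbb R^n$ with
$$z_i(x)=2^{e(A_i)}\int W(x,y)\,t_y(A_i,W)\,dy.$$
Replacing the edge factors by $1/2$ one at a time gives
$$\int|t_y(A_i,W)-2^{-e(A_i)}|\,dy\le e(A_i)\|W-\tfrac12\|_1.$$
Hence, with $C=\max_i e(A_i)2^{e(A_i)}$,
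$$|z_i(x)-d_W(x)|\le C\,\|W-\tfrac12\|_1\qquad\text{for all } i \text{ and } x.\tag{1}$$
So if $W$ is close to $1/2$, the features of *every* vertex lie near the segment
$$\Delta=\{d\mathbf 1:0\le d\le1\},$$
where $\mathbf 1$ is the all-ones vector.

For a connected rooted graph $H$ and a monomial $z^\alpha$, define the connected graph $F(H,z^\alpha)$ as follows. Take $H$ and $\alpha_i$ disjoint copies of each $A_i$. Connect the root of every copy to the root of $H$ by a new edge. Then
$$t(F(H,z^\alpha),W)=2^{-\sum_i\alpha_ie(A_i)}\int t_x(H,W)\,z(x)^\alpha\,dx.\tag{2}$$

The family $\mathcal F$ has one pattern for each unordered pair in $\mathbb Z_n$, as listed in Table 1. Thus it has $m=\binom n2$ members.

**Table 1.** The family $\mathcal F$.

| Pair | Pattern |
|---|---|
| $\{i,i+1\}$ | $F(H_i,\ z_iz_{i+1})$ |
| $\{i,i+2\}$ | $F(H_i,\ z_i^2z_{i+2})$ |
| $\{i,i+r\}$ with $3\le r\le12$ | $F(K_1,\ z_i^{r-1}z_{i+r})$ |
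| $\{i,j\}$ at cyclic distance greater than $12$ | $F(K_1,\ z_i^5z_j^5)$ |

**Lemma 4.** The family $\mathcal F$ is an antichain. If $N$ is large enough, then
$$2^{1-e(F)}<(m\,v(F))^{-v(F)}\qquad\text{for all }F\in\mathcal F.\tag{3}$$

*Proof.* Suppose that another pattern maps to the pattern of $\{i,j\}$. Then some $A_l$ with $l\notin\{i,j\}$ maps to it.

The new edges are bridges, and $N>L\ge2$. So every clique with at least $N$ vertices lies in a single copy of $A_i$ or $A_j$. Each vertex of $G_l$ forms a clique together with the $K_N$ of $A_l$. Hence all of $A_l$ maps into a single copy, which is impossible.

For (3), note that $m$ does not depend on $N$, while $v(F)=O(N)$ and $e(F)\ge\binom N2$. ∎

We fix such an $N$.

### 2.4 Expressive Power: Local Determination Theorem

**Theorem 5 (Local Determination).** There is $\rho\in(0,1)$, depending only on $L$, with the following property. Let $W^*$ be $\rho$-admissible and let $\tau=t(\mathcal F,W^*)$.

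(a) Every point in a neighborhood of $\tau$ is the density vector of a block model. In particular, $\tau$ is interior to $R(\mathcal F)$.

(b) There is a nonconstant affine function $\ell$ with $\ell(\tau)=0$ such that $\ell(t(\mathcal F,W))\ge0$ whenever $\|W-\frac12\|_1\le\rho$.

(c) If $\|W-\frac12\|_1\le\rho$ and $t(\mathcal F,W)=\tau$, then $t(H,W)=t(H,W^*)$ for all graphs $H$ with at most $L$ vertices.

The proof uses a polynomial that is nonnegative near $\Delta$. Let $\mathcal P$ be the span of the constant $1$ and the monomials in the last two rows of Table 1. Distances in $\mathbb R^n$ are taken in the maximum norm.

**Lemma 6.** For every sufficiently small $\varepsilon>0$, the following holds. If $p$ is within $\varepsilon$ of $\frac12\mathbf 1$ and $p'$ is within $\varepsilon$ of $\frac14\mathbf 1$, then some $Q\in\mathcal P$ vanishes at $p$ and $p'$ and is positive at every other point within $\varepsilon$ of $\Delta$.

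*Proof.* Call $\frac12\mathbf 1$ and $\frac14\mathbf 1$ the *base points*.

*Step 1: a polynomial for the base points.* On the positive orthant, use coordinates $z_i=de^{w_i}$ with $d>0$ and $\sum_iw_i=0$. Put $|w|^2=\frac1n\sum_iw_i^2$.

For $3\le r\le12$, let $g_r$ be the average of $z_i^{r-1}z_{i+r}$ over $i$. Let $g_*$ be the average of $z_i^5z_j^5$ over the $n(n-25)/2$ pairs in the last row of Table 1. By cyclic symmetry, the terms linear in $w$ vanish. Therefore
$$g_r=d^r\big(1+\tfrac12b_r(w)+O(|w|^3)\big),\qquad g_*=d^{10}\big(1+\tfrac12b_*(w)+O(|w|^3)\big).$$
Here $b_r$ is the average of $((r-1)w_i+w_{i+r})^2$, and $b_*$ is the average of $25(w_i+w_j)^2$.

The triangle inequality gives
$$b_{10}(w)\ge(9-1)^2|w|^2=64|w|^2.$$
The sum of $(w_i+w_j)^2$ over all unordered pairs equals $n(n-2)|w|^2$. Since $n\ge200$,
$$b_*(w)\le50\,\frac{n-2}{n-25}\,|w|^2\le57|w|^2.$$
Thus $b_{10}-b_*$ is positive definite.

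Write
$$f(d)=(1-8d^3)^2(1-64d^3)^2=1+\sum_{r\in\{3,6,9,12\}}\kappa_rd^r,$$
and define
$$Q_0=1+\sum_r\kappa_rg_r+\Lambda(g_{10}-g_*)\in\mathcal P.$$
Then $Q_0(d\mathbf 1)=f(d)$, so $Q_0$ is positive on $\Delta$ except at the base points. At those points, its value and gradient vanish. Its Hessian there is block diagonal in $(d,w)$, with blocks
$$f''(d)>0\qquad\text{and}\qquad\sum_r\kappa_rd^rb_r+\Lambda d^{10}(b_{10}-b_*).$$
Fix $\Lambda$ so large that both Hessians are positive definite. At a critical point, this property does not depend on the coordinates.

*Step 2: prescribing values and gradients.* We claim that an element of $\mathcal P$ can have arbitrary values and gradients at the two base points.

For fixed $r\in\{3,4,5,6\}$, the exponent vectors of the monomials $z_i^{r-1}z_{i+r}$ form a strictly diagonally dominant matrix, hence a basis of $\mathbb R^n$. So for each $\xi\in\mathbb R^n$, some combination of these monomials has, at every point $d\mathbf 1$,
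$$\text{gradient }d^{r-1}\xi\qquad\text{and}\qquad\text{value }d^r\langle\xi,\mathbf 1\rangle/r.$$

Taking $\xi\perp\mathbf 1$ and $r=3,4$ gives any two gradients orthogonal to $\mathbf 1$, with both values zero. Taking $\xi$ parallel to $\mathbf 1$ gives gradients parallel to $\mathbf 1$, and any combination of $d^3,\dots,d^6$ along $\Delta$. By Hermite interpolation, such a combination can have arbitrary values and derivatives at $1/2$ and $1/4$. This proves the claim.

*Step 3: perturbation.* Consider the linear map sending $Q\in\mathcal P$ to its values and gradients at $p$ and $p'$. It depends continuously on $(p,p')$ and is onto at the base points. Hence it has a uniformly bounded right inverse nearby. So there is $Q\in\mathcal P$ with zero value and gradient at $p$ and $p'$, and $Q$ tends to $Q_0$ as $p,p'$ tend to the base points.

Choose disjoint closed balls $B,B'$ around the base points on which the Hessian of $Q_0$ is positive definite. For small $\varepsilon$, the polynomial $Q$ is strictly convex on each ball. It is therefore positive on them except at $p$ and $p'$.

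By compactness, $Q_0$ has a positive lower bound on a fixed neighborhood of $\Delta$ with $B\cup B'$ removed. For small $\varepsilon$, the polynomial $Q$ is positive there too. ∎

*Proof of Theorem 5.* Take $\varepsilon$ as in Lemma 6, and small enough that the matrices
$$\begin{pmatrix}p_ip_{i+1}&p_i^2\,p_{i+2}\\ p'_ip'_{i+1}&(p'_i)^2p'_{i+2}\end{pmatrix}\tag{4}$$
are invertible for all $i$ and all $p,p'$ allowed there. This is possible because their determinant at the base points is $-1/256$. Choose $\rho\in(0,1)$ such that
$$(C+1)\rho\le\varepsilon,\qquad e(F)\rho<2^{-e(F)}\quad\text{for all }F\in\mathcal F.$$

(a) We have $|t(F,W^*)-2^{-e(F)}|\le e(F)\rho$, so $0<t(F,W^*)<2^{1-e(F)}$. By (3), the point $\tau$ lies in the interior of the box in Lemma 3.

(b) By admissibility, the feature vector of $W^*$ equals some $p$ on $M$ and some $p'$ on $P$. By (1), these points satisfy the hypothesis of Lemma 6. Let $Q$ be the resulting polynomial. By (2), there is a nonconstant affine function $\ell$ such that, for every graphon $W$ with features $z$,
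$$\ell(t(\mathcal F,W))=\int Q(z(x))\,dx.$$
The integral vanishes for $W^*$. If $\|W-\frac12\|_1\le\rho$, then (1) places every $z(x)$ within $\varepsilon$ of $\Delta$, so the integrand is nonnegative.

(c) If also $t(\mathcal F,W)=\tau$, the integral is zero. Hence $z(x)\in\{p,p'\}$ almost everywhere.

By (4), some combination of $z_iz_{i+1}$ and $z_i^2z_{i+2}$ equals $1$ at both $p$ and $p'$. Multiply this combination by $t_x(H_i,W)$ and integrate. By (2), this expresses $t(H_i,W)$ as a linear combination of two coordinates of $\tau$. The same combination gives $t(H_i,W^*)$. Disconnected graphs follow because densities multiply over components. ∎

## 3 Graphons with Arbitrary Structure

We now place an arbitrary finitely forcible graphon inside an admissible one, while preserving finite forcibility.

### 3.1 Definition

A graphon $U$ is *$k$-forced* if every graphon with the same densities of graphs on at most $k$ vertices is equivalent to $U$. An *induced subgraphon* is, up to equivalence, a restriction to a set of positive measure, with the measure normalized. Every induced subgraphon of a block model is a block model.

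**Example 7.** The half graphon $U(x,y)=1[x+y\ge1]$ on $[0,1]$ is not a block model. It is $k$-forced for some $k$ (Diaconis et al., 2008; Lovász & Szegedy, 2011).

This example suffices for Question 2. For universality, we use the following result.

**Theorem 8 (Cooper et al., 2018).** Every graphon is an induced subgraphon of a $k$-forced graphon for some $k$. Moreover, $k$ can be chosen independently of the graphon.

The second sentence is needed only to obtain a single family $\mathcal F$ in Corollary 13.

### 3.2 Mirror Graphons

Let $U$ be a graphon on $\Omega_0$, put $Y=2U-1$, and let $0<a<1/2$. Take disjoint spaces $M=[0,1]\times\{\pm1\}$ and $P=\Omega_0\times\{\pm1\}$, of total masses $1-a$ and $a$. Write a point as $x=(\bar x,\sigma_x)$, where the sign is uniform and independent of $\bar x$. The *mirror graphon* is the symmetric function
$$W_{U,a}(x,y)=\begin{cases}\frac12,&x,y\in M,\\[2pt]\frac14(1+\sigma_x\sigma_y),&x\in P,\ y\in M,\\[2pt]\frac12\big(1+\sigma_x\sigma_yY(\bar x,\bar y)\big),&x,y\in P.\end{cases}\tag{5}$$
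Its restriction to the positive half of $P$ is $U$.

**Lemma 9.** The graphon $W_{U,a}$ is $\rho$-admissible for every $\rho\ge a$, and $S(W_{U,a})\ge1-2a$.

*Proof.* It equals $1/2$ on a set of measure at least $(1-a)^2$. This gives the entropy bound and $\|W_{U,a}-\frac12\|_1\le a$. Its degrees on $M$ and $P$ are
$$d_M=\tfrac12-\tfrac a4,\qquad d_P=\tfrac14+\tfrac a4.$$

Flipping all signs preserves the measure and the graphon. Hence $t_y(A,W_{U,a})$ does not depend on $\sigma_y$. In the integral $\int W_{U,a}(x,y)\,t_y(A,W_{U,a})\,dy$, averaging over $\sigma_y$ therefore replaces the first factor by $1/2$ or $1/4$. Which value occurs depends only on the sets, $M$ or $P$, containing $x$ and $y$. ∎

**Lemma 10.** If $U$ is $k$-forced with $k\ge4$, then $W_{U,a}$ is $(4k+2)$-forced.

*Proof.* Let $W$ agree with $W_{U,a}$ on all graphs with at most $4k+2$ vertices.

*Step 1: the two sides.* The integral $\int(d_W-d_M)^2(d_W-d_P)^2$ is a combination of star densities, so it vanishes. Since $d_M\ne d_P$, the degrees split the space of $W$ into two sets, again called $M$ and $P$. The edge density shows that their masses are $1-a$ and $a$.

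The indicator of each side is an affine function of the degree, and multiplying by a degree adds one pendant vertex. This gives the following rule.

> Consider an average over at most $2k+1$ variables, each restricted to a prescribed side. Suppose the integrand is a product, over distinct pairs of variables, of affine functions of the graphon. Then the average is the same for $W$ and $W_{U,a}$.

Below, all expectations use the normalized measures on the sides.

Apply the rule to the $4$-cycle in the kernel $W-\frac12$ on $M$. The sum of the fourth powers of its eigenvalues is zero, so $W=\frac12$ almost everywhere on $M\times M$.

*Step 2: the signs.* Let $D=4W-1$ on $P\times M$, with singular values $\lambda_i$. In the mirror graphon, this kernel is $\sigma_x\sigma_y$. The rule for cycles of lengths $4$ and $6$ gives
$$\sum_i\lambda_i^4=\sum_i\lambda_i^6=1.$$
So one singular value is $1$ and the rest vanish. Thus $D(x,y)=u(x)v(y)$ with $\mathbb Eu^2=\mathbb Ev^2=1$.

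The rule for $K_{2,4}$, in both orientations, gives $\mathbb Eu^4=\mathbb Ev^4=1$. Hence $u$ and $v$ take values in $\{\pm1\}$. The rule for $K_{1,2}$, in both orientations, gives $\mathbb Eu=\mathbb Ev=0$.

On $P\times P$, define
$$Y'(x,y)=u(x)u(y)(2W(x,y)-1)\in[-1,1].$$
Then $W$ has the form (5), with signs $u,v$ and with $Y'$ in place of $Y$.

For a graph $F$ and a set $T\subseteq V(F)$, put
$$J(F,T)=\mathbb E\prod_{ij\in E(F)}Y'(x_i,x_j)\prod_{i\in T}u(x_i),$$
with all variables in $P$. It suffices to prove that, for every $F$,
$$J(F,\emptyset)=t(F,Y),\qquad J(F,T)=0\quad(T\ne\emptyset).\tag{6}$$
Indeed, expanding (5) expresses every density of $W$ through $a$, the moments of $v$, and the numbers $J$. The values in (6) are those of the mirror graphon.

*Step 3: small graphs.* Suppose that $|T|$ is even. Let $T'$ be the symmetric difference of $T$ and the set of odd-degree vertices of $F$. The integrand of $J(F,T)$ is
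$$\prod_{ij\in E(F)}(2W(x_i,x_j)-1)\prod_{i\in T'}u(x_i).$$
Since $|T'|$ is even,
$$\prod_{i\in T'}u(x_i)=\mathbb E_{y\in M}\prod_{i\in T'}D(x_i,y).$$
The rule therefore proves (6) when $|T|$ is even and $F$ has at most $2k$ vertices. For arbitrary $T$, we have $J(F,T)^2=J(F\sqcup F,T\sqcup T)$. Hence (6) holds for all $T$ when $F$ has at most $k$ vertices.

*Step 4: all graphs.* For $|\theta|<1$, reweight $P$ by the probability density $1+\theta u$. The density of $F$ in the reweighted kernel $Y'$ is $\sum_T\theta^{|T|}J(F,T)$. By Step 3, this equals $t(F,Y)$ for graphs on at most $k$ vertices.

Thus the reweighted graphon $(1+Y')/2$ has the same densities as $U$ on these graphs. Since $U$ is $k$-forced, they are equivalent. Consequently,
$$\sum_{T\subseteq V(F)}\theta^{|T|}J(F,T)=t(F,Y)\qquad\text{for every }F\text{ and every }|\theta|<1.\tag{7}$$
The constant term gives the first part of (6).

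Apply Step 3 to the $4$-cycle, with $T$ a pair of opposite vertices. In this case $J$ is the mean square of
$$\mathbb E_y\,Y'(x,y)Y'(x',y)u(y),$$
so this function vanishes almost everywhere. It follows that $J(K_{2,r},T)=0$ whenever $T$ meets the class of size $r$. The coefficient of $\theta^2$ in (7) now gives
$$\mathbb E_{y_1,\dots,y_r}\Big(\mathbb E_x\,u(x)\prod_{j=1}^rY'(x,y_j)\Big)^2=0\qquad\text{for every }r\ge1.$$
For $r=0$, the same identity follows from $\mathbb Eu=0$.

Finally, let $F$ be any graph and let $T\ne\emptyset$. Integrating first over one vertex of $T$ shows that $J(F,T)=0$. This proves (6). ∎

**Remark 11.** The bound $4k+2$ does not depend on $a$. This allows us to choose the patterns first and the mass $a$ afterwards.

### 3.3 Universality Theorem

**Theorem 12.** For every $k\ge4$, there are a finite family $\mathcal F$ of connected graphs and constants $a,\eta>0$ with the following property. Let $U$ be any $k$-forced graphon, and put $\tau=t(\mathcal F,W_{U,a})$.

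1. The point $\tau$ is interior to $R(\mathcal F)$, and it is the density vector of some block model.
2. The graphon $W_{U,a}$ is the unique entropy maximizer at $\tau$. Its entropy is at least $1-\eta$, while every inequivalent graphon with densities $\tau$ has entropy at most $1-2\eta$.
3. There is an open half-space, with $\tau$ on its boundary, in which every feasible point has $s\le1-2\eta$. In particular, $s$ is discontinuous at $\tau$.

*Proof.* Take $\mathcal F$ and $\rho$ from Section 2 with $L=4k+2$. Set $\eta=\rho^2/2$ and $a=\rho^2/4$. By Lemma 9, the graphon $W_{U,a}$ is $\rho$-admissible and has entropy at least $1-\eta$. Part 1 follows from Theorem 5(a).

Pinsker's inequality gives $1-h(x)\ge(x-\frac12)^2$. Hence
$$S(W)>1-2\eta\quad\Longrightarrow\quad\|W-\tfrac12\|_1\le\sqrt{1-S(W)}<\rho.\tag{8}$$
If such a $W$ has densities $\tau$, then Theorem 5(c) shows that it agrees with $W_{U,a}$ on all graphs with at most $4k+2$ vertices. By Lemma 10, the two graphons are equivalent. This proves part 2.

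For part 3, take the half-space $\{\ell<0\}$ from Theorem 5(b) and apply (8). Since $\tau$ is interior, this half-space contains feasible points arbitrarily close to $\tau$. ∎

Applying Theorem 12 to Example 7 answers Question 2. Applying it to the graphons of Theorem 8 gives the following.

**Corollary 13 (Universality).** There is one finite family $\mathcal F$ of connected graphs such that every graphon is an induced subgraphon of the unique entropy maximizer at some interior point of $R(\mathcal F)$.

### 3.4 The Choice of the Number of Blocks

A natural numerical method for Problem 1 is to optimize over $q$-block models and increase $q$. If $U$ is not a block model, Theorem 12 shows that this method stays at least $\eta$ below $s(\tau)$ for all $q$. For each fixed $q$, a comparable loss occurs on an open set.

**Corollary 14.** In Theorem 12, suppose that $U$ is not a block model. For every $q$, every neighborhood of $\tau$ contains a nonempty open set $O\subseteq R(\mathcal F)$ such that each $q$-block model with densities $\tau'\in O$ has entropy at most $s(\tau')-\eta/2$.

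*Proof.* Densities and entropy are continuous in the masses and edge probabilities of a $q$-block model. Hence the density vectors of the $q$-block models with entropy at least $1-\frac74\eta$ form a compact set. By Theorem 12, this set misses $\tau$, and therefore misses a neighborhood of $\tau$.

Now take the disjoint union of $W_{U,a}$, scaled to mass $1-b$, and the graphon $W_\theta$ of Lemma 3, scaled to mass $b$. Its density of $F\in\mathcal F$ is
$$(1-b)^{v(F)}\tau_F+b^{v(F)}t(F,W_\theta).$$
As $\theta$ varies, these vectors fill a box with nonempty interior $O$. The box shrinks to $\tau$ as $b\to0$. For small $b$, every $\tau'\in O$ lies in the neighborhood above and satisfies
$$s(\tau')\ge(1-b)^2(1-\eta)\ge1-\tfrac54\eta.\qquad∎$$

## 4 Conclusion

Maximizing entropy under non-extremal homomorphism constraints need not produce a block model. The unique maximizer can contain any graphon, and block models meeting the same constraints can all fall short of it by a fixed amount. Interior constraints can be fully rigid among graphons of high entropy, because the graphons that make them interior may all have lower entropy.

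The result has two limitations. First, the patterns are very large, while the mass $a$ and the gap $\eta$ are very small. We say nothing about particular small families such as edges and triangles. Second, the non-block maximizers occur at discontinuities of $s$. They do not contradict versions of the conjecture restricted to almost every $\tau$, or to open phases on which $s$ is analytic. Our result shows that some restriction beyond being interior is necessary.
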